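\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathrm{X}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\PA}{\mathrm{P}_{\!A}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\comm}{\smallskip\noindent{\bf Comment.} }

\title{A Sharp Threshold For Sampling Well-Conditioned Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

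\begin{document}
\maketitle

\begin{abstract}
\noindent
Given $\X\in\mathbb{R}^{n\times d}$, the goal is to throw out $k$ random rows, with probability proportional to a power of the smallest singular value of what remains, measured relative to $\X$. When the leverage scores are at most $1/r$, the difficulty is governed by $\Lambda=d(k/n)^r$. We give an exact sampler with runtime $\poly(n)e^{O(\Lambda)}$, provided $\Lambda\le d/2$ and at least $2d$ rows are kept. If $\Lambda\ge d^{\epsilon}$, there is no polynomial sampler unless $\mathrm{NP}=\mathrm{RP}$, and under Gap-ETH our exponent has the optimal order. For incoherent matrices the transition occurs at $(1+o(1))d\ln d$ kept rows. The same bounds hold for the influence distribution of Gittens and Magdon-Ismail. Although the bases of a matrix can be efficiently sampled and approximately counted, we show that both tasks are hard for its well-conditioned bases.
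\end{abstract}

\section{Introduction}

A subsample for regression should be random, so that no fixed label vector can defeat it. It should also be well conditioned, so that residuals are not amplified. The direct way to get both is to draw a random subset with probabilities that favor good conditioning. We determine when this can be done efficiently.

Let $\X\in\mathbb{R}^{n\times d}$ be the data, $A$ a set of $k$ rows to throw out, and $S$ the $m=n-k$ rows that are kept. Let $\PA$ be the principal submatrix of $\X(\X\T\X)^{-1}\X\T$ indexed by $A$. The conditioning of the kept rows is
\begin{equation}
\lambda_A=1-\norm{\PA}_2=\min_{\xx\ne\mathbf 0}\frac{\norm{\X_S\xx}^2}{\norm{\X\xx}^2}.
\label{eq:lambda}
\end{equation}
Gittens and Magdon-Ismail \cite{GM} reduce the label complexity of $(1+d/n)$-approximate regression by drawing $A$ from the \emph{influence distribution}
\begin{equation}
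p_A=\frac{1}{\mathcal Z}\,\frac{\lambda_A^2}{1-\lambda_A}.
\label{eq:influence}
\end{equation}
Their runtime analysis needs $k\le n/8d$, and the runtime grows with the average inverse leverage score $\mu$, which can be arbitrarily large. They ask whether distributions like (\ref{eq:influence}) can be sampled more efficiently, ideally with no dependence on the input, and whether approximations to them are easier to sample. We settle the complexity of (\ref{eq:influence}), of the weights $\lambda_A^q$ for every fixed $q>0$, and of their multiplicative approximations. We first review two lines of earlier work, one where the probabilities depend on rank or volume and one where they depend on conditioning.

{\bf Notation.}
Matrices have full column rank and no zero rows. The columns of $\U$ are an orthonormal basis for the range of $\X$, the rows of $\U$ are $\uu_i\T$, and the leverage scores are $\ell_i=\norm{\uu_i}^2$. We write $\G_S=\sum_{i\in S}\uu_i\uu_i\T$, so $\lambda_A=\lambda_{\min}(\G_S)$. For a positive integer $r$ with $rd\le n$, let $\mathcal X(n,d,r)$ be the class of matrices with $n$ rows, at most $d$ columns and all $\ell_i\le1/r$. The case $r=1$ puts no restriction on the leverage scores, and $r=n/d$ is the incoherent case. Throughout,
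\begin{equation}
\rho=k/n,\qquad\Lambda=d\rho^{\,r}.
\end{equation}
If $\X$ is $r$ stacked copies of $\I_d$ and each row is dropped independently with probability $\rho$, then $\Lambda$ is the expected loss of rank.

\subsection{Sampling By Rank And Volume}

Here the known results are positive. Volume sampling draws $S$ with probability proportional to $\det\G_S$ and takes polynomial time \cite{DR,DW}. Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV} sample in proportion to $(\det\G_S)^\beta$ for every $\beta\in[0,1]$. They also sample and approximately count the bases of any matroid. In particular, for every $\X$ and $k\le n-d$, one can sample almost uniformly from the sets with $\lambda_A>0$. This is the limit $q\to0$ of our problem.

\subsection{Sampling By Conditioning}

Three kinds of result are relevant.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item {\bf Find one good subset.} For every $m\ge d$, a set with $\lambda_A\ge1/\poly(n)$ can be found in polynomial time \cite{AB,KO}.
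\item {\bf Keep so many rows that most subsets are good.} By the matrix Chernoff bound \cite{Tropp}, order $(n/r)\ln d$ uniformly chosen rows are well conditioned with high probability. The corresponding statement for exact rank holds in all matroids \cite{Karger}. In this range one can condition on stability by resampling, as is done in weighted least squares approximation \cite{HNP,NM}.
\item {\bf Reject from a simpler proposal.} The sampler in \cite{GM} proposes $A$ in proportion to $\sum_{i\in A}1/\ell_i$ and needs at most $n\mu/k^2$ trials in expectation when $k\le n/8d$.
\end{enumerate}

\noindent{\bf Lower Bounds.}
Finding the best conditioned submatrix is NP-hard \cite{CM,IS}. This gives hardness of sampling from $\lambda_A^q$ when $q$ grows quickly with $n$. It says nothing about fixed $q$, where (a) already finds a set whose weight is within a polynomial factor of the largest. We know of no earlier lower bound for fixed $q$.

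\subsection{Our results}

Theorem~\ref{thm:sampler} samples exactly from (\ref{eq:influence}), or in proportion to $\lambda_A^q$, in expected time
\begin{equation}
\poly(n)\,e^{O(\Lambda)}
\label{eq:runtime}
\end{equation}
for every $\X\in\mathcal X(n,d,r)$, provided $m\ge2d$ and $\Lambda\le d/2$. There is no dependence on $\mu$. For the choice $k=n/(d+\sqrt n)$ in \cite{GM}, with $n\ge d^2$, the total time is $O(nd^2+n\log n)$.

Our main result, Theorem~\ref{thm:main}, is that (\ref{eq:runtime}) cannot be substantially improved. A single sample reveals a near-optimal vertex cover of an arbitrary bounded degree graph with $\Theta(\Lambda)$ edges. This remains true if every probability is distorted by a factor $e^{c\Lambda}$, for a small constant $c$. Hence there is no polynomial sampler for $\Lambda\ge d^\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$, and under Gap-ETH the exponent in (\ref{eq:runtime}) has the right order (Corollary~\ref{cor:hard}). Here are three special cases, for any fixed $\epsilon>0$.
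\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Setting & Polynomial & Hard unless $\mathrm{NP}=\mathrm{RP}$\\\hline
any $\X$, $4d\le n\le\poly(d)$, $k\le n/2$ & $k=O((n/d)\log n)$ & $k\ge n/d^{1-\epsilon}$\\
$\ell_i\le d/n$, $n=d^2$, keep $m\ge d$ rows & $m\ge d\ln d$ & $m\le(1-\epsilon)d\ln d$\\
$\ell_i\le d/n$, $n/d$ even, $k=n/2$ & $n\ge d\log_2d$ & $n\le(1-\epsilon)d\log_2d$
\end{tabular}
\end{center}
The first line shows that the restriction on $k$ in \cite{GM} is essentially forced. The other two show that the coupon collector threshold, including its constant, is also the computational threshold.

Hardness persists for a fixed cutoff on the conditioning. By Theorem~\ref{thm:square}, it is NP-hard to count the square submatrices with $\lambda_A\ge t$ to within a factor $2^{cn}$, for every small constant $t$. This holds even if the count may include submatrices with $\lambda_A$ as small as order $t^2$.

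The proofs rest on three ideas.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For a graph, $\lambda_A>0$ says that all nodes stay connected. With three scales of edge weights, $\lambda_A\ge t$ can say that \emph{chosen} nodes stay connected through \emph{chosen} edges. This is a Steiner tree constraint.
\item A monotonicity property of occupancy numbers embeds that constraint for any $k$, using only $O(\rho^{-r})$ columns per edge. This is what makes the threshold sharp.
\item A uniform subset has $\lambda_A\ge1/\poly(n)$ with probability $\Omega(e^{-O(\Lambda)})$. We prove this by repairing the weak directions of a random subset with volume sampling.
\end{enumerate}
Several ingredients are classical. The reduction from vertex cover to Steiner tree is that of Bern and Plassmann \cite{BP}, and Steiner trees also underlie the hardness of multi-terminal reliability \cite{Ball}. Making optimal solutions outnumber all others goes back to \cite{JVV}, and tuning probabilities with series and parallel edges to \cite{JVW}.

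{\bf Remainder of the paper.}
After a short discussion, Section~\ref{sec:square} builds the hard matrices and treats square submatrices. Section~\ref{sec:general} handles every $k$, and Section~\ref{sec:alg} gives the sampler.

\subsection{Discussion}

Rank and numerical rank are often treated as interchangeable, but for sampling they behave differently. Consider the weights
\[
(\det\G_S)^\beta\lambda_A^q,\qquad 0\le\beta\le1,\quad q\ge0,
\]
on the full rank subsets. The case $q=0$ is tractable by \cite{ALOV}. Appendix~\ref{app:volume} deduces that every fixed $\beta>0$ is tractable as well. So the hard cases are exactly $\beta=0$, $q>0$. A rejection scheme that is to run for large $k$ can avoid our lower bound by including any positive power of the volume.

Our results concern the cost of sampling. They do not decide the other question in \cite{GM}, whether some estimator attains ratio $1+d/n$ after discarding $\Omega(n)$ labels. They do show that, unless $\mathrm{NP}=\mathrm{RP}$, a polynomial algorithm for that task cannot draw its rows from (\ref{eq:influence}) or a close multiplicative approximation of it.

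The matrices in Theorem~\ref{thm:main} have entries with $O(\Lambda)$ bits, so their edge weights span an exponential range. For graphs a superpolynomial range is necessary. Otherwise every connected subgraph has $\lambda_A\ge1/\poly(n)$, and \cite{ALOV} applies. It is open whether the weights $\lambda_A^q$ are hard for general matrices with small integer entries. Theorem~\ref{thm:square} needs only constant entries. There, it is open whether the gap between $t$ and $t^2$ can be widened to every power of $t$.

\section{Keeping A Square Submatrix}
\label{sec:square}

We reduce from the problem $\mathrm{GapVC}(\gamma,\Delta)$. The input is an integer $\tau_0$ and a graph $H$ with $N$ edges, maximum degree at most $\Delta$ and no isolated vertex. With $\tau\le N$ the size of a minimum vertex cover, one must distinguish $\tau\le\tau_0$ from $\tau>\tau_0+\gamma N$. For some constants $\gamma\in(0,1)$ and $\Delta$, this is NP-hard \cite{PY,ALMSS}. Fix $\gamma$ and $\Delta$, and set
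\[
R=2^{\lceil23/\gamma\rceil}.
\]
Let $\eta<1$ be a power of $1/4$, to be chosen later.

{\bf The base graph.}
Let $V$ consist of the vertices of $H$ and $6N$ further \emph{dummy} vertices. The nodes of the base graph are a root $o$, the elements of $V$, and one \emph{terminal} for each edge $f$ of $H$. Its edge set $E$ is as follows.
\begin{center}
\begin{tabular}{l|l|c|c}
type & edges & weight & cost\\\hline
heavy & $of$ for each terminal $f$ & $1$ & $2$\\
medium & $vf$ for each endpoint $v$ of $f$, and $ov$ for each $v\in V$ & $\eta$ & $1$\\
light & a second edge $ov$ for each $v\in V$ & $\eta^2$ & $0$
\end{tabular}
\end{center}
Since $|V|\le8N$, we have $|E|=3N+2|V|\le19N$. A spanning tree omits $J=2N+|V|\le10N$ edges. The cost of $F\subseteq E$ is the sum of the costs of its edges. Call $F$ \emph{Steiner} if its heavy and medium edges connect every terminal to $o$.

\begin{lemma}\label{lem:decode}
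From a Steiner set $F$ one can compute in polynomial time a vertex cover of $H$ of size at most $\cost(F)-N$.
\end{lemma}
\begin{proof}
Consider the component of $o$ formed by the heavy and medium edges of $F$. It contains all $N$ terminals and some set $C\subseteq V$, so it has at least $N+|C|$ edges. If $h$ of these are heavy, then $\cost(F)\ge N+|C|+h$. A terminal whose heavy edge is not in $F$ has an endpoint in $C$. Take the vertices of $H$ in $C$, and one endpoint of each of the other $h$ terminals.
\end{proof}

{\bf The matrix.}
Suppose $n,d,k,r$ satisfy
\begin{equation}
rd\le n,\qquad n-k\ge d-J,\qquad\Lambda\ge57R^2N.
\label{eq:params}
\end{equation}
Let $M=\lceil2\rho^{-r}\rceil\le3\rho^{-r}$. A \emph{bundle} is a set of parallel edges of equal weight. Replace each $e\in E$ by a path of $MR^{\cost(e)}$ bundles, each having $r$ edges with the weight of $e$. This uses fewer than $19NMR^2\le d$ bundles. Bring the total to $d$ with \emph{filler} bundles of $r$ unit weight edges, each joining $o$ to a new leaf. Finally, add $n-rd$ more edges to one filler bundle.

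The result is a connected multigraph with $n$ edges and $d-J+1$ nodes. Let $\X$ be its weighted incidence matrix without the column of $o$, so that
\[
\norm{\X\xx}^2=\sum_{\text{edges }ab}\mathrm{weight}(ab)\,(x_a-x_b)^2,\qquad x_o=0.
\]
The matrix $\X$ is rational and has $d-J$ columns. Every row occurs at least $r$ times, so $\ell_i\le1/r$ and $\X\in\mathcal X(n,d,r)$.

The leverage of an edge is its weight times its effective resistance. Identifying all base nodes can only lower resistances, and it turns each path into a cycle of at least $M$ equal bundles. Therefore $\ell_i\ge(1-1/M)/r$ on the paths. In a filler bundle, $\ell_i$ is the reciprocal of the bundle's size. Thus $\norm{\PA}_2\ge\min_i\ell_i\ge1/2n$, and on this matrix
\begin{equation}
\lambda_A^2\le\frac{\lambda_A^2}{1-\lambda_A}\le2n\lambda_A^2.
\label{eq:inf-power}
\end{equation}

{\bf Patterns.}
A bundle is \emph{lost} if all its rows are in $A$. We have $\lambda_A>0$ exactly when the kept edges connect all nodes. This happens exactly when no filler bundle is lost, every path loses at most one bundle, and the set $F\subseteq E$ of edges whose paths lose nothing is connected and spanning. We then call $F$ the \emph{pattern} of $A$.

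Let $g(j)$ be the number of $m$-subsets of rows that avoid $j$ specified path bundles and meet every other bundle. All path bundles have the same size, so it does not matter which are specified. The number of sets $A$ with pattern $F$ is
\begin{equation}
\nu(F)=g(j)\,M^jR^{\cost(E)-\cost(F)},\qquad j=|E|-|F|\le J.
\label{eq:count}
\end{equation}
In particular, with $Q=g(J)M^JR^{\cost(E)}$,
\begin{equation}
\nu(T)=QR^{-\cost(T)}\qquad\text{for every spanning tree $T$.}
\label{eq:count-tree}
\end{equation}
The next lemma reads the conditioning off the pattern. Let $\bar r$ be the largest bundle size and put $\kappa=13\Delta MR^2\bar r\le13\Delta n^2$.

\begin{lemma}\label{lem:spectral}
Let $A$ have pattern $F$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $F$ is not Steiner, then $\lambda_A\le2\eta^2$.
\item If $F$ omits the medium edge of some dummy vertex, then $\lambda_A\le\eta$.
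\item For each vertex cover $C$ of $H$ there is a spanning tree $T_C$ of cost $N+|C|$ such that $F=T_C$ implies $\lambda_A\ge\eta/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be a nonempty set of base nodes with $o\notin W$, and let $\partial W$ be the base edges with exactly one end in $W$. Set $x=1$ on $W$, and $x=0$ on the other base nodes and on the filler leaves. Keep $x$ constant along the path of each edge outside $\partial W$. Along the path of an edge in $\partial W$, let $x$ jump across a single bundle, chosen to be the lost one if there is one. Using this $\xx$ in (\ref{eq:lambda}) gives
\begin{equation}
\lambda_A\le\frac{\mathrm{weight}(F\cap\partial W)}{\mathrm{weight}(\partial W)}.
\label{eq:cut}
\end{equation}

For (a), take a terminal that the heavy and medium edges of $F$ do not connect to $o$, and let $W$ be its component under those edges. Say $W$ has $z\ge1$ terminals. Each element of $W\cap V$ is adjacent to one of them, so $|W\cap V|\le2z$. Only light edges lie in $F\cap\partial W$, and there are at most $2z$ of them. Since $\partial W$ contains $z$ heavy edges, (\ref{eq:cut}) gives $\lambda_A\le2\eta^2$.

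For (b), let $W$ be the dummy vertex alone. Then (\ref{eq:cut}) gives $\lambda_A\le\eta^2/\eta$.

For (c), let $T_C$ contain the medium edge $ov$ for $v\in C$, the light edge $ov$ for $v\in V\setminus C$, and one medium edge from each terminal to an endpoint in $C$. This is a spanning tree of cost $N+|C|$. Each base edge outside $T_C$ closes a cycle of at most four base edges. The cycle closed by a heavy edge has no light edge. Hence, in every case, all weights on the cycle are at least $\eta$ times the weight of the closing edge. There is one cycle for each $v\in V$ and two for each terminal, and a base edge lies on at most $2\Delta+1$ of them.

Choose one kept edge from each bundle that is not lost. The two ends $a,b$ of a lost bundle of weight $w$ are joined, around its cycle, by at most $4MR^2$ chosen edges, each of weight at least $\eta w$. By Cauchy--Schwarz,
\[
w(x_a-x_b)^2\le\frac{4MR^2}{\eta}\sum_{a'b'\text{ on this route}}\mathrm{weight}(a'b')\,(x_{a'}-x_{b'})^2.
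\]
Summing over all bundles,
\[
\norm{\X\xx}^2\le\bar r\left(1+\frac{4MR^2(2\Delta+1)}{\eta}\right)\norm{\X_S\xx}^2\le\frac{\kappa}{\eta}\norm{\X_S\xx}^2.\qedhere
\]
\end{proof}

When the kept submatrix is square, every pattern is a spanning tree and (\ref{eq:count-tree}) is all the counting we need. Let $\mathcal B(t)$ be the family of sets $A$ for which $\X_S$ is square and $\lambda_A\ge t$.

\begin{theorem}\label{thm:square}
There are absolute constants $c_1,c_2>0$ such that the following hold for every fixed $t\in(0,1/c_2)$, even for incidence matrices of graphs with three fixed edge weights.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item It is NP-hard to output a number between $2^{-c_1n}|\mathcal B(t)|$ and $2^{c_1n}|\mathcal B(c_2t^2)|$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial algorithm samples within total variation distance $1/2$ of the uniform distribution on a nonempty $\mathcal B(t)$.
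\end{enumerate}
\end{theorem}
\begin{proof}
Take $r=2$, $d=228R^2N$, $n=2d$ and $k=d+J$. Then $\rho\ge1/2$ and (\ref{eq:params}) holds. The $m=d-J$ kept rows form a square matrix, and $g(J)=2^{d-J}$, so $Q$ is easy to compute. Also $M\le8$, so $\kappa\le\kappa_0=208\Delta R^2$.

Choose $\eta\in[\kappa_0t,4\kappa_0t)$ and $c_2=32\kappa_0^2$. Then $2\eta^2<c_2t^2<t\le\eta/\kappa$. Lemma~\ref{lem:spectral}(c) for a minimum cover gives
\[
|\mathcal B(t)|\ge QR^{-N-\tau}.
\]
By Lemma~\ref{lem:spectral}(a), every set in $\mathcal B(c_2t^2)$ has a Steiner pattern, whose cost is at least $N+\tau$ by Lemma~\ref{lem:decode}. There are at most $2^{19N}$ patterns, so
\[
|\mathcal B(c_2t^2)|\le2^{19N}QR^{-N-\tau}.
\]
Let $c_1=N/n=1/(456R^2)$. If $\tau\le\tau_0$, a number as in (a) is at least $2^{-N}QR^{-N-\tau_0}$. If $\tau>\tau_0+\gamma N$, it is at most $2^{-3N}QR^{-N-\tau_0}$, because $R^\gamma\ge2^{23}$. This proves (a).

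For (b), the sets whose pattern costs more than $N+\tau+\gamma N$ make up at most a fraction $2^{19N}R^{-\gamma N}\le2^{-4N}$ of $\mathcal B(t)$. By Lemma~\ref{lem:decode}, a sampler therefore yields a cover of size at most $\tau+\gamma N$ with probability at least $1/2-2^{-4N}$. Accepting when we hold a cover of size at most $\tau_0+\gamma N$ solves $\mathrm{GapVC}$ with one-sided error.
\end{proof}

\comm On these matrices it is easy to find members of $\mathcal B(t)$, because Lemma~\ref{lem:spectral}(c) applies to any vertex cover. The difficulty is in finding a typical member.

\comm For the same matrices, the nonsingular square submatrices are spanning trees, which the matrix-tree theorem counts exactly.

\section{Throwing Out Any Number Of Rows}
\label{sec:general}

Two things change in the general case. Patterns need not be trees, and the weight $\lambda_A^q$ has no cutoff. The next lemma deals with the first point, and the dummy vertices deal with the second.

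\begin{lemma}\label{lem:count}
Under (\ref{eq:params}), $Q>0$ and $\nu(F)\le QR^{-\cost(F)}$ for every pattern $F$.
\end{lemma}
\begin{proof}
Let $y=Jr$. By (\ref{eq:params}), $y\le10Nr\le n\rho^r/4\le k/4$. Hence $d-J\le m\le n-y$, so $g(J)>0$. By (\ref{eq:count}) it remains to show $g(j)\le Mg(j+1)$ for $j<J$.

Write $g(j)=\binom{n-jr}{m}\pi_j$. Here $\pi_j$ is the probability that a uniform $m$-subset of the rows outside $j$ specified path bundles meets all the other bundles. Specify one more path bundle, and condition on the number $m'\le m$ of sampled rows outside it. Those rows form a uniform $m'$-subset, and the chance of meeting all remaining bundles is nondecreasing in $m'$. Therefore $\pi_j\le\pi_{j+1}$. Moreover,
\[
\frac{\binom{n-(j+1)r}{m}}{\binom{n-jr}{m}}
=\prod_{i=0}^{r-1}\left(1-\frac{m}{n-jr-i}\right)
\ge\left(\frac{k-y}{n-y}\right)^r
=\rho^r\left(1-\frac{y}{n-y}\cdot\frac{1-\rho}{\rho}\right)^r.
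\]
We have $y/(n-y)\le\rho^r/3$. Also $r\rho^{r-1}(1-\rho)\le1$, since it is a binomial probability. By Bernoulli's inequality, the right side is at least $2\rho^r/3\ge1/M$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $q>0$, $\gamma\in(0,1)$ and $\Delta$. Let $rd\le n$ and $k\le n-d$. Let $H$ be a graph as in Section~\ref{sec:square} whose number of edges satisfies
\[
q\log_2(52\Delta n^2)\le N\le\frac{\Lambda}{57R^2}.
\]
In time $\poly(n)$ one can construct a weighted incidence matrix $\X\in\mathcal X(n,d,r)$ with the following property. Draw a set $A$ of $k$ rows in proportion to any weights $w_A$ with
\begin{equation}
2^{-N}\lambda_A^q\le w_A\le2^N\lambda_A^q.
\label{eq:weights}
\end{equation}
With probability at least $1-2^{-N}$, one can compute from $A$, in time $\poly(n)$, a vertex cover of $H$ of size at most $\tau+\gamma N$.
\end{theorem}
\begin{proof}
Use the matrix of Section~\ref{sec:square}, with $\eta$ chosen so that
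\[
4^{-q}R^{-3N}\le\eta^q\le R^{-3N}.
\]
Its entries have $O(N)$ bits. Let $Z=\sum_Aw_A$. Lemma~\ref{lem:spectral}(c) for a minimum cover and (\ref{eq:count-tree}) give
\[
Z\ge2^{-N}QR^{-N-\tau}(\eta/\kappa)^q.
\]
Sets with $\lambda_A=0$ have weight zero, so the sample has a pattern. Suppose all sets with pattern $F$ have $\lambda_A\le L$. Then, by Lemma~\ref{lem:count},
\begin{equation}
\Prob[\text{the pattern is }F]\le4^N\left(\frac{\kappa L}{\eta}\right)^qR^{N+\tau-\cost(F)}.
\label{eq:pattern-prob}
\end{equation}
We apply (\ref{eq:pattern-prob}) to three kinds of pattern, using $\tau\le N$.
\begin{enumerate}[itemsep=0pt]
\item $F$ is not Steiner. Take $L=2\eta^2$ by Lemma~\ref{lem:spectral}(a). The bound is at most $4^N(2\kappa)^q\eta^qR^{2N}\le4^N(2\kappa)^qR^{-N}$.
\item $F$ contains the medium edge of every dummy vertex. Take $L=1$ and use $\cost(F)\ge6N$. The bound is at most $4^N\kappa^q\eta^{-q}R^{-4N}\le4^N(4\kappa)^qR^{-N}$.
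\item $F$ omits such an edge and $\cost(F)>N+\tau+\gamma N$. Take $L=\eta$ by Lemma~\ref{lem:spectral}(b). The bound is at most $4^N\kappa^qR^{-\gamma N}$.
\end{enumerate}
The lower bound on $N$ gives $(4\kappa)^q\le2^N$. There are at most $2^{19N}$ patterns, so these three kinds have total probability at most $2^{22N}R^{-\gamma N}\le2^{-N}$. Every other pattern is Steiner and costs at most $N+\tau+\gamma N$. Lemma~\ref{lem:decode} completes the proof.
\end{proof}

To state the consequences, call a map $d\mapsto(n,k,r)$ a \emph{regime} if it is computable in time $\poly(d)$ and satisfies $rd\le n\le\poly(d)$ and $1\le k\le n-d$. A \emph{sampler} for the regime takes a rational $\X\in\mathcal X(n,d,r)$ whose entries have $O(n)$ bits, and outputs a $k$-set whose law is within total variation distance $1/2$ of the target.

We use the randomized form of Gap-ETH \cite{Dinur,MR}. It asserts that, for some $\delta>0$, no randomized $2^{o(v)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $v$ variables and $O(v)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses. The reductions in \cite{PY} have linear size. So Gap-ETH implies that, for some $\gamma$ and $\Delta$, $\mathrm{GapVC}(\gamma,\Delta)$ has no randomized $2^{o(N)}$-time algorithm.

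\begin{corollary}\label{cor:hard}
Fix a regime. Let the target be the influence distribution (\ref{eq:influence}), or be given by weights within a $\poly(n)$ factor of $\lambda_A^q$ for a fixed $q>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\Lambda\ge d^\epsilon$ for some $\epsilon>0$ and all large $d$, there is no polynomial sampler unless $\mathrm{NP}=\mathrm{RP}$.
\item If $\Lambda/\ln d\to\infty$ and $\Lambda(d+1)=O(\Lambda(d))$, there is no sampler with runtime $\poly(n)e^{o(\Lambda)}$ unless Gap-ETH fails.
\end{enumerate}
\end{corollary}
\begin{proof}
Given an instance of $\mathrm{GapVC}$, take the least $d$ with $\Lambda\ge57R^2N$. In case (a), $n=\poly(N)$. In case (b), $\Lambda=O(N)$ and $n=2^{o(N)}$. Either way, for large $N$ the hypotheses of Theorem~\ref{thm:main} hold, including (\ref{eq:weights}). For the influence distribution this uses (\ref{eq:inf-power}). One call to the sampler gives a cover of size at most $\tau+\gamma N$ with probability at least $1/2-2^{-N}$. This solves $\mathrm{GapVC}$ with one-sided error, in time $\poly(N)$ for (a) and $2^{o(N)}$ for (b).
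\end{proof}

\comm The hardness is not caused by uneven leverage scores. If $n=rd$, every leverage score of the hard matrix lies between $(1-\rho^r/2)\,d/n$ and $d/n$.

\comm The corollary also covers the usual E- and A-optimality criteria. A rational $LDL\T$ factorization of $\X\T\X$, followed by scaling with powers of two, gives a rational $\mathrm Y$ with the same range as $\X$ and $\frac14\I\preceq\mathrm Y\T\mathrm Y\preceq\I$. Both $\sigma_{\min}^2(\mathrm Y_S)$ and $1/\trace(\mathrm Y_S\T\mathrm Y_S)^{-1}$ lie in $[\lambda_A/4d,\lambda_A]$. So sampling in proportion to any fixed positive power of either is hard.

\section{A Matching Sampling Algorithm}
\label{sec:alg}

To sample in proportion to $\lambda_A^q$, propose a uniform $k$-set and accept it with probability $\lambda_A^q$. The influence distribution has the extra factor $1/\norm{\PA}_2$, which is unbounded. We absorb it into the proposal through the largest leverage score $\ell_A=\max_{i\in A}\ell_i$, which satisfies
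\begin{equation}
\ell_A\le\norm{\PA}_2\le\trace\PA\le k\ell_A.
\label{eq:ellA}
\end{equation}
As in \cite{GM}, we count real arithmetic operations and charge $O(kd\min\{k,d\})$ for the singular values of a $k\times d$ matrix.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
{\bf Sampling from the influence distribution.}
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Order the rows so that $\ell_1\le\cdots\le\ell_n$.
\item Draw $i\in\{k,\ldots,n\}$ with probability proportional to $\binom{i-1}{k-1}/\ell_i$.
\item Let $A$ consist of $i$ and a uniform $(k-1)$-subset of $\{1,\ldots,i-1\}$.
\item Output $A$ with probability $\lambda_A^2\ell_A/\norm{\PA}_2$. Otherwise return to step 2.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:sampler}
Let $\X\in\mathcal X(n,d,r)$ and $1\le k\le n-d$. The algorithm samples exactly from (\ref{eq:influence}). Its expected number of trials is at most
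\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $12k$, if $k\le n/2d$;
\item $\poly(n)\,6^{48\Lambda}$, if $m\ge2d$ and $\Lambda\le d/2$.
\end{enumerate}
For fixed $q>0$, the bound in (b) also holds for sampling in proportion to $\lambda_A^q$ from uniform proposals.
\end{theorem}
\begin{proof}
Steps 2 and 3 propose $A$ with probability proportional to $1/\ell_A$. The acceptance probability is at most 1 by (\ref{eq:ellA}). The product of the two is proportional to $p_A$, so the output has the right law, and the expected number of trials is $\mathcal Z^{-1}\sum_A1/\ell_A$.

If $\ell_A\le1/2k$, then (\ref{eq:ellA}) gives $\lambda_A\ge1/2$ and $1/\ell_A\le4k\lambda_A^2/\norm{\PA}_2$. All other sets have $1/\ell_A<2k$. Since $\mathcal Z\ge\sum_A\lambda_A^2$,
\[
\frac{1}{\mathcal Z}\sum_A\frac{1}{\ell_A}\le4k+\frac{2k\binom nk}{\mathcal Z}\le4k+\frac{2k}{\Exp[\lambda_A^2]},
\]
where the expectation is over a uniform $k$-set. For (a), $\Exp[\lambda_A]\ge1-\Exp[\trace\PA]\ge1-kd/n\ge1/2$, so $\Exp[\lambda_A^2]\ge1/4$. Part (b) follows from Lemma~\ref{lem:stable} below. So does the last claim, since uniform proposals need $1/\Exp[\lambda_A^q]$ trials.
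\end{proof}

\comm Preprocessing takes $O(nd^2+n\log n)$ time, and a trial takes $O(kd^2+k\log n)$. For $k\le\min\{\sqrt n,n/2d\}$, all the trials together cost no more than the preprocessing bound.

It remains to show that well-conditioned subsets are not too rare. The matrix Chernoff bound gives no information on $\lambda_A$ once $\Lambda>1$, but its proof still bounds the number of small eigenvalues. We repair those using a second, sparse sample tilted by a determinant. This tilt is the proportional volume sampling of \cite{NST}.

\begin{lemma}\label{lem:stable}
Let $\X\in\mathcal X(n,d,r)$, $k\ge1$, $m\ge2d$ and $\Lambda\le d/2$. For a uniform $k$-set $A$,
\[
\Prob\left[\lambda_A\ge\frac{1}{512n^6}\right]\ge\frac{6^{-48\Lambda}}{16}.
\]
\end{lemma}
\begin{proof}
Let $s=1/2r$ and $\rho_0=\rho/(1-s)$. Since $(1-s)^r\ge1/2$, we have $\rho_0^r\le2\rho^r\le1$. Independently, put each row in $S_0$ with probability $1-\rho_0$ and in $S_1$ with probability $s$. Then $S_0\cup S_1$ contains each row independently with probability $1-\rho$.

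\emph{Step 1: $S_0$ has few weak directions.}
For independent random symmetric matrices $\mathrm Y_i$, we have $\Exp\trace\exp(\sum_i\mathrm Y_i)\le\trace\exp(\sum_i\log\Exp e^{\mathrm Y_i})$ \cite[Lemma 3.4]{Tropp}. Take $\mathrm Y_i=-\theta\,\mathbf 1[i\in S_0]\,\uu_i\uu_i\T$ with $\theta=n^3$. Then
\[
\log\Exp e^{\mathrm Y_i}=\frac{\phi(\ell_i)}{\ell_i}\uu_i\uu_i\T,\qquad\phi(\ell)=\ln\left(\rho_0+(1-\rho_0)e^{-\theta\ell}\right).
\]
The function $\phi$ is convex with $\phi(0)=0$, so $\phi(\ell_i)/\ell_i\le r\phi(1/r)$. Also $e^{-\theta/r}\le1/2n^2\le\rho_0/2r$. Using $\sum_i\uu_i\uu_i\T=\I$,
\[
\Exp\trace e^{-\theta\G_{S_0}}\le d\left(\rho_0+e^{-\theta/r}\right)^r\le2\sqrt e\,\Lambda.
\]
Let $j$ be the number of eigenvalues of $\G_{S_0}$ that are at most $t_0=1/2n^3$. Each contributes at least $e^{-1/2}$ to the trace, so $\Exp[j]\le2e\Lambda\le6\Lambda$. With $j_0=\lfloor48\Lambda\rfloor$, Markov's inequality gives $\Prob[j>j_0]\le1/8$.

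\emph{Step 2: a change of measure.}
Let the columns of $\mathrm W$ be orthonormal eigenvectors for these $j$ eigenvalues, and let $\V=\U\mathrm W$. Then $\V\T\V=\I_j$, and the rows of $\V$ have squared norm at most $1/r$. Let $\K=\V_{S_1}\T\V_{S_1}$. By Cauchy--Binet,
\[
D:=s^{-j}\det\K=\sum_{|B|=j}\det(\V_B)^2\,s^{-j}\,\mathbf 1[B\subseteq S_1],
\]
with $D=1$ if $j=0$. The numbers $\det(\V_B)^2$ sum to 1, so $\Exp[D\mid S_0]=1$. Let $\widetilde\Prob$ have density $D$ with respect to $\Prob$. Under $\widetilde\Prob$ the law of $S_0$ is unchanged, and $S_1$ can be generated as $B\cup S_1'$. Here $B$ has probability $\det(\V_B)^2$ given $S_0$, and $S_1'$ is an independent sample at rate $s$.

Volume sampling has inclusion probabilities $\Prob[T\subseteq B]=\det(\V_T\V_T\T)$ \cite{KT}, which are at most $r^{-|T|}$ by Hadamard's inequality. With $B'$ an independent copy of $B$ given $S_0$,
\begin{equation}
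\Exp[D^2\mid S_0]=\Exp\,s^{-|B\cap B'|}=\Exp_{B'}\sum_{T\subseteq B'}\left(\frac1s-1\right)^{|T|}\Prob[T\subseteq B]\le\left(1+\frac{1}{sr}\right)^j=3^j.
\label{eq:second}
\end{equation}

\emph{Step 3: the tilted sample is well conditioned.}
Suppose $j\ge1$. When $\K$ is invertible, $\det\K\cdot\trace\K^{-1}$ is the sum of $\det(\V_T\V_T\T)$ over the $(j-1)$-subsets $T$ of $S_1$. Under $\Prob$ and given $S_0$, that sum has mean $js^{j-1}$. Hence $\widetilde\Exp[\trace\K^{-1}\mid S_0]\le j/s\le2n$. So with $\widetilde\Prob$-probability at least $7/8$, we have $\K\succeq a\I_j$ for $a=1/16n$. This is vacuously true when $j=0$.

Assume $\K\succeq a\I_j$, and split a unit vector as $\xx=\xx'+\xx''$, where $\xx'$ is its projection on the range of $\mathrm W$. If $\norm{\xx''}^2\ge a/16$, then $\xx\T\G_{S_0}\xx\ge t_0a/16$. Otherwise $\norm{\xx'}\ge3/4$, and
\[
\norm{\U_{S_1}\xx}\ge\sqrt a\,\norm{\xx'}-\norm{\xx''}\ge\sqrt a/2.
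\]
In both cases $\xx\T\G_{S_0\cup S_1}\xx\ge t_1$, where $t_1=t_0a/16=1/512n^4$.

The size of $S_0\cup S_1'$ is binomial with integer mean $m$, so $m$ is its median \cite{KB}. Adding $B$ increases the size by at most $j$. Therefore the event
\[
\mathcal E=\left\{j\le j_0,\quad\lambda_{\min}(\G_{S_0\cup S_1})\ge t_1,\quad|S_0\cup S_1|\le m+j_0\right\}
\]
has $\widetilde\Prob[\mathcal E]\ge1-\frac18-\frac18-\frac12=\frac14$. By Cauchy--Schwarz and (\ref{eq:second}),
\[
\frac1{16}\le\Exp[D\,\mathbf 1_{\mathcal E}]^2\le\Exp\left[D^2\,\mathbf 1[j\le j_0]\right]\Prob[\mathcal E]\le3^{j_0}\,\Prob[\mathcal E].
\]

\emph{Step 4: exactly $m$ rows.}
Under $\Prob$, the set $S_0\cup S_1$ is uniform given its size, and adding rows cannot decrease $\lambda_{\min}$. So a uniform set $S'$ of size $\min\{n,m+j_0\}$ has $\lambda_{\min}(\G_{S'})\ge t_1$ with probability at least $3^{-j_0}/16$.

For such an $S'$, let $B_*\subseteq S'$ be a basis of maximum volume. By Cramer's rule, each row in $S'$ is a combination of the rows in $B_*$ with coefficients in $[-1,1]$. Hence $\G_{S'}\preceq nd\,\G_{B_*}$ and $\lambda_{\min}(\G_{B_*})\ge t_1/n^2$. Now delete uniformly random rows from $S'$, one at a time, until $m$ remain. The result is a uniform $m$-set. There are at most $j_0$ deletions, and each avoids $B_*$ with conditional probability at least $1-d/m\ge1/2$. The lemma follows.
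\end{proof}

\appendix
\section{Including A Power Of The Volume}
\label{app:volume}

We use the following result of \cite{ALOV}. Let $\mathrm L$ be positive semidefinite of rank at least $k$, and let $\beta\in[0,1]$. The distribution proportional to $\det(\mathrm L_A)^\beta$ on the $k$-sets with nonzero principal minor can be sampled to total variation error $\epsilon$ in time polynomial in the input size and $\ln(1/\epsilon)$. This applies to $\det\G_S=\det(\I-\PA)$, which is a principal minor of $\I-\U\U\T$.

\begin{theorem}
Fix $\beta\in(0,1]$ and $q\ge0$. For every rational $n\times d$ matrix $\X$ and $1\le k\le n-d$, the distribution proportional to $(\det\G_S)^\beta\lambda_A^q$ can be sampled to total variation error $\epsilon$ in time polynomial in the input size and $\ln(1/\epsilon)$.
\end{theorem}
\begin{proof}
Propose $A$ in proportion to $(\det\G_S)^\beta$ and accept with probability $\lambda_A^q$. Let $t=n^{-2}(2n^2)^{-1/\beta}$. We show that a proposal has $\lambda_A>t$ with probability at least $1/2$.

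Suppose $0<\lambda_A\le t$, with unit eigenvector $\xx$. Some row has $(\uu_i\T\xx)^2\ge1/n$, and it is not in $S$ because $t<1/n$. Adding it multiplies $\det\G_S$ by $1+\uu_i\T\G_S^{-1}\uu_i\ge1/nt$. Among the resulting $m+1$ rows, one has leverage at most $d/(m+1)$, and removing it multiplies the determinant by at least $1/n$. This exchange multiplies the proposal weight by at least $(n^2t)^{-\beta}=2n^2$. Each set arises by one exchange from at most $n^2$ sets, so $\Prob[\lambda_A\le t]\le1/2$.

A trial therefore succeeds with probability at least $t^q/2=1/\poly(n)$. It suffices to run $O(t^{-q}\ln(2/\epsilon))$ trials, with each proposal's error at most $\epsilon/2$ divided by the number of trials.
\end{proof}

\end{document}
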